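\documentclass[10pt,aps,prl,amsmath,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Prob}{\mathrm{Prob}}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Extremal statistics in regular $1d$ gases with a Coulomb cusp:\\ universality and a parity effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ classical particles on a line in a $C^2$ confining potential $V$. The pair interaction is $-2\al|x|+h(x)$, with $h''\in L^p_{\rm loc}$ for some $p>1$. The function $h$ need not be small, and the Yukawa gas is an example. We assume that the equilibrium density is unique, stable and regular, with a support made of finitely many bands. This is automatic for a convex repulsion if $V''>0$. For one band we prove that the rightmost particle follows the law found by Dhar {\it et al.} for the harmonic jellium, with a renormalised coupling. For several bands this law is shifted by an explicit function of the band populations. As a result, a weakly screened Yukawa gas in a quartic double well has different limit laws for even and odd $N$. Under the same assumptions we obtain the left and right deviations on all scales between $1/N$ and $1$, and show that the left rate function vanishes cubically at the edge.
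\end{abstract}

\maketitle

The Tracy-Widom (TW) law \cite{TW} owes much of its importance to its robustness. It governs the rightmost particle of Dyson's log-gas for a large class of confining potentials \cite{BEY}. It also survives suitable smooth changes of the pair interaction which keep the logarithmic singularity \cite{KV}.

A second extremal law was found by Dhar, Kundu, Majumdar, Sabhapandit and Schehr \cite{D17,D18} for the $1d$ Coulomb gas, or jellium, in a harmonic trap. For a coupling $a>0$, it is the unique distribution function $F_a$ that satisfies, for some constant $A(a)$,
\begin{equation}\label{Fa}
F_a'(z)=A(a)\,\ee^{-z^2/2}\,F_a(z+4a)\;.
\end{equation}
These authors also computed the two large deviation tails. They asked to what extent $F_a$ is universal with respect to the trap and to the pair interaction.

The dependence on the trap has been studied since. An expansion around the ground state gives $F_a$ for smooth convex traps \cite{Rojas}. Chafa\"i, Garc\'ia-Zelada and Jung \cite{CGJ} proved the convergence of the edge process for several convex traps generated by background charges, and found other laws when the background is not smooth at the edge. These works need an exactly linear repulsion, for which ordering the particles turns the energy into a sum of one-body terms \cite{Baxter}. For other interactions, rate functions and a third-order transition have been obtained for the Yukawa gas \cite{Cunden} and the Riesz gas \cite{Keth}, and the typical fluctuations of the latter were studied numerically. To our knowledge, $F_a$ has not been derived for any other pair interaction.

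In this Letter we answer the question for interactions with a Coulomb cusp, whose force has a finite non-zero limit at contact. We consider the Boltzmann weight $\propto\ee^{-E}$ on $\mathbb R^N$, where
\begin{equation}\label{E}
E=N^2\sum_{i=1}^N V(x_i)+\frac N2\sum_{i,k=1}^N g(x_i-x_k)\;,\qquad g(x)=-2\al|x|+h(x)\;,\qquad \al>0\;.
\end{equation}
The model of Ref.~\cite{D17} is $V=x^2/2$, $h=0$. We write $Q(w,N)=\Prob(x_{\max}\le w)$, and $\langle\cdot\rangle$ for averages. If $\mu_N$ is the empirical measure, then $E=N^3I(\mu_N)$, with $I(\nu)=\int V d\nu+\frac12\iint g(x-y)\,d\nu(x)d\nu(y)$. We make three assumptions.

\begin{itemize}
\item[(A1)] {\it Smoothness and confinement.} $V$ is $C^2$. The function $h$ is even and $C^1$, and $h'$ is locally absolutely continuous with $h''\in L^p_{\rm loc}$ for some $p>1$. For some $\sigma\ge1$, $|g(x)|\le C(1+|x|^\sigma)$ and $V(x)/|x|^\sigma\to+\infty$ as $|x|\to\infty$.
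\item[(A2)] {\it Regularity.} $I$ has a unique minimiser $\mu$ among probability measures. Its support $S$ consists of $M$ bands $S_j=[a_j,b_j]$, with $a_1<b_1<\dots<a_M<b_M=:b$. It has a density $\rho$ which is continuous and positive on $S$. The function $\zeta=V+g*\mu-\min(V+g*\mu)$ vanishes exactly on $S$.
\item[(A3)] {\it Stability.} Let $Kf=h''*f$. Let $\cH$ be the space of real $L^2$ functions which vanish outside $[a_1,b]$ and are constant on each gap $(b_j,a_{j+1})$. For every non-zero $f\in\cH$, the second variation $\cB(f)=2\al\int f^2-\frac12\int fKf$ is positive.
\end{itemize}

The edge is described by the two constants
\begin{equation}
\kappa=4\al\rho(b)\;,\qquad \al_*=\al/\sqrt\kappa\;.
\end{equation}
When $M\ge2$ the band populations also matter. Let $m(x)=\mu((-\infty,x])$ and $m_j=m(b_j)$. For $j<M$, let $\theta_j$ be the number of particles to the left of the midpoint of the $j$-th gap, minus $Nm_j$. The vector $\theta$ lies in the lattice $\Lambda_N=\prod_{j<M}(\mathbb Z-Nm_j)$. Let $f_\theta$ minimise $\cB$ among the $f\in\cH$ equal to $\theta_j$ on the $j$-th gap, and set
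\begin{equation}
\cE(\theta)=\cB(f_\theta)\;,\qquad s(\theta)=Kf_\theta(b)/\sqrt\kappa\;.
\end{equation}
Then $\cE$ is a positive definite quadratic form and $s$ is linear. For $M=1$ we set $|\theta|$, $f_\theta$, $\cE$ and $s$ equal to zero.

\begin{theorem}[Typical fluctuations]\label{T1}
Assume {\rm(A1)--(A3)} and let $w_z=b+(z-2\al_*)/(N\sqrt\kappa)$. As $N\to\infty$,
\begin{equation}\label{central}
\sup_{z\in\mathbb R}\Big|\,Q(w_z,N)-\big\langle F_{\al_*}\big(z+s(\theta)\big)\big\rangle\Big|\to0\;,
\end{equation}
and $\cE(\theta)-\min_{\Lambda_N}\cE\to0$ in probability. In particular, if $M=1$ then $Q(w_z,N)\to F_{\al_*}(z)$.
\end{theorem}

For the tails we define $\Phi_-(w)=\min\{I(\nu):\nu((-\infty,w])=1\}-I(\mu)$ and $\Phi_+(w)=\min_{x\ge w}\zeta(x)$.

\begin{theorem}[Atypical fluctuations]\label{T2}
Assume {\rm(A1)--(A3)}. Uniformly for $w$ in bounded sets,
\begin{equation}\label{LD}
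\ln Q(w,N)=-N^3\Phi_-(w)+O(N\ln N)\;,\qquad \ln[1-Q(w,N)]=-N^2\Phi_+(w)+O(N)\;.
\end{equation}
Near the edge,
\begin{equation}\label{near}
\Phi_-(w)\sim\frac{\kappa^2}{24\al}(b-w)^3\quad(w\uparrow b)\;,\qquad \Phi_+(w)\sim\frac\kappa2(w-b)^2\quad(w\downarrow b)\;.
\end{equation}
Moreover, for every bounded sequence $w=w(N)$,
\begin{equation}\label{MD}
\begin{aligned}
-\ln Q(w,N)&\sim N^3\Phi_-(w)&&\text{if } N(b-w)\to\infty\;,\\
-\ln[1-Q(w,N)]&\sim N^2\Phi_+(w)&&\text{if } N(w-b)\to\infty\;.
\end{aligned}
\end{equation}
\end{theorem}

For $V=x^2/2$ and $h=0$ we have $\kappa=1$ and $b=2\al$, and we recover the three regimes of Ref.~\cite{D17}. The assumptions can be checked in many other cases.

\begin{corollary}
{\rm(i)} Assume {\rm(A1)}. If $V''>0$ and $g$ is convex and non-increasing on $(0,\infty)$, then {\rm(A2)} and {\rm(A3)} hold with $M=1$. Hence the limit law is $F_{\al_*}$.

{\rm(ii)} For the Yukawa interaction $g=2\al\ell\,\ee^{-|x|/\ell}$ and $V=x^2/2$, one has $\kappa=(1+6\al/\ell)^{1/3}$ and $b=\ell(\kappa-1)$.

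{\rm(iii)} For the same interaction with $\ell\ge4\al$, and $V=(x^2-1)^2$, there is $s_0>0$ such that
\begin{equation}\label{parity}
Q(w_z,N)\to\begin{cases}F_{\al_*}(z)&\text{along even }N\;,\\ \frac12\big[F_{\al_*}(z-s_0)+F_{\al_*}(z+s_0)\big]&\text{along odd }N\;.\end{cases}
\end{equation}
The second limit is not of the form $F_a(uz+v)$ for any $a,u>0$ and $v\in\mathbb R$.
\end{corollary}

Part (i) covers, for any fixed $\ell>0$, the regularised logarithm $-\ln(\ell+|x|)$ and the regularised Riesz interactions ${\rm sgn}(k)(\ell+|x|)^{-k}$ with $k\ge-1$, $k\neq0$. The parity effect in (iii) is absent from the pure jellium, where $s=0$.

Our method is to couple the gas to a jellium so that all $N$ particles are displaced by $o(1/N)$. We first split the energy, and then treat the central regime and the two tails. The three lemmas used below and the Corollary are proved in the Supplementary material.

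\medskip
{\it Splitting the energy.} Throughout, $N$ is large, the positive constants $c,C$ do not depend on $N$, and $|\theta|=\max_j|\theta_j|$. We may assume $V\ge1$ and $p\le2$, and we put $q=p/(p-1)$. Norms of functions are taken on $[a_1-1,b+1]$. Approximating $h''$ in $L^p$ by smooth functions shows that $K$ is compact from $L^2$ to $L^2$ and from $L^q$ to the continuous functions. It also gives, for every $\eta>0$,
\begin{equation}\label{Keta}
\|Kf\|_\infty\le\eta\|f\|_q+C_\eta\|f\|_2\;.
\end{equation}

The effective trap $U=V+h*\mu$ is $C^2$, since $U''=V''+K\rho$. We have $\zeta'=U'-2\al(2m-1)$, so
\begin{equation}\label{EL}
U'=2\al(2m-1)\quad\text{and}\quad U''=4\al\rho\quad\text{on }S\;.
\end{equation}
In particular $U''(b)=\kappa$. Let $J_j=[a_j-\delta,b_j+\delta]$ and $J=\bigcup_jJ_j$. Define $\cH_\delta$ like $\cH$, with $J$ in place of $S$. We fix $\delta\in(0,1)$ so small that the $J_j$ are disjoint, $U''\ge c$ on $J$, and
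\begin{equation}\label{coer}
\cB(f)\ge c\|f\|_2^2\qquad\text{for } f\in\cH_\delta\;.
\end{equation}
This is possible. Otherwise there would be unit vectors $f_n\in\cH_{\delta_n}$ with $\delta_n\to0$ and $\limsup\cB(f_n)\le0$. A weak limit $f\in\cH$ would then satisfy $\|f\|_2\le1$ and $\frac12\int fKf\ge2\al$, contrary to (A3).

By \eqref{coer}, $f_\theta$ exists. It is the only $f\in\cH$ with gap values $\theta$ such that
\begin{equation}\label{lin}
4\al f=Kf\quad\text{a.e. on }S\;.
\end{equation}
By Young's inequality $K$ maps $L^r$ to $L^{r'}$, where $1/r'=(1/r-1/q)_+$. Iterating \eqref{lin} thus shows that $f_\theta$ is bounded, and hence $Kf_\theta$ is continuous.

We introduce the excess charge $D(x)=\#\{i:x_i\le x\}-Nm(x)$. Expanding $I$ around $\mu$, as is usual for Coulomb gases \cite{SS}, and integrating by parts, we get
\begin{equation}\label{split}
H:=E-N^3I(\mu)=N\cB(D)+N^2\sum_i\zeta(x_i)\;.
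\end{equation}
Let $\cJ$ be the event that all particles lie in $J$. On this event $D\in\cH_\delta$ and $|\theta|\le C\|D\|_2$. The part of $\cJ$ with a given value of $\theta$ is called a {\it sector}. Its partition function is $Z_\theta=\int_{\rm sector}\ee^{-H}$, and $\langle\cdot\rangle_\theta$ is the average conditioned on it. We also set $\cG=\cJ\cap\{|\theta|\le\sqrt N\}$.

Given $x_2,\dots,x_N$, the density of $x_1$ is proportional to $\ee^{-N^2(\zeta+\chi)}$, where $\chi(x)=N^{-1}\sum_{i\ge2}g(x-x_i)-g*\mu(x)$. Let $\mathcal C_\ep$ be the event that $|\chi|\le\ep(1+\zeta)$ on $\mathbb R$.

\begin{lemma}\label{L1}
{\rm(a)} If $I(\nu_n)\to I(\mu)$, then $\sup_{\mathbb R}|g*(\nu_n-\mu)|/(1+\zeta)\to0$.

{\rm(b)} $\ln\int_{\mathbb R^N}\ee^{-H}=O(N)$, and $\Prob(H\ge uN^3)\le\ee^{-(N^3-N)u+CN}$ for all $u\ge0$.

{\rm(c)} $\langle\ee^H\rangle_\theta\le\ee^{CN(1+|\theta|^2)}$ for $|\theta|\le\sqrt N$. Conditionally on $\cJ$ or on $\cG$, $\langle\ee^H\rangle\le\ee^{CN}$.

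{\rm(d)} For $0<\ep\le1/4$, $\Prob(\mathcal C_\ep^c)\le\ee^{-c_\ep N^3}$. On $\mathcal C_\ep$, for every Borel set $B$,
\begin{equation}\label{cond}
\Prob(x_1\in B\,|\,x_2,\dots,x_N)\le C_\ep\exp\big(-N^2[(1-2\ep)\textstyle\inf_B\zeta-2\ep]\big)\;.
\end{equation}

{\rm(e)} $\Prob(\cG^c)\le\ee^{-cN^2}$.
\end{lemma}

We write $[X]_r=\langle|X|^r\rangle^{1/r}$ for $r\ge1$. By \eqref{coer}, \eqref{split} and part (c),
\begin{equation}\label{D2}
\big[\,\|D\|_2\big]_r\le C\big(1+\sqrt{r/N}\big)\;,
\end{equation}
both conditionally on $\cG$ and in sectors with bounded $\theta$. Together with (e), this shows that $\theta$ is tight.

\medskip
{\it Central regime.} Fix a sector with $|\theta|\le\sqrt N$. We order the particles as $x_1\ge\dots\ge x_N$ and put $y_k=Nx_k$. Each $y_k$ is then confined to an interval $\cI_k$, which is one of the $NJ_j$. Using $\sum_{i,k}|x_i-x_k|=2\sum_k(N+1-2k)x_k$ \cite{Baxter}, we find, up to a constant depending only on $N$,
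\begin{equation}\label{order}
H=\sum_kW_k(y_k)+R\;,\qquad W_k(y)=N^2U(y/N)-2\al(N+1-2k)\,y\;.
\end{equation}
The remainder is $R=\frac{N^3}2\iint h(x-x')\,d(\mu_N-\mu)(x)\,d(\mu_N-\mu)(x')=-\frac N2\int DKD$. It is $C^1$, and
\begin{equation}\label{force}
\partial R/\partial y_k=KD(x_k)\;.
\end{equation}

By \eqref{EL}, $W_k'(Nx)=4\al[Nm(x)-(N-k+\frac12)]$ for $x\in S$. Hence the minimum point $\gamma_k$ of $W_k$ on $\cI_k$ lies within $C\sqrt N$ of the corresponding band $NS_j$. It follows that, for some $d>0$,
\begin{equation}\label{hyp}
c\le W_k''\le C\ \text{ on }\cI_k\;,\qquad \gamma_k-\gamma_{k+1}\ge d\;,\qquad {\rm dist}(\gamma_k,\partial\cI_k)\ge cN\;.
\end{equation}

Dropping $R$ gives a reference jellium $\Pi$. It is the law of independent variables $Y_k$, with densities $\pi_k\propto\ee^{-W_k}$ on $\cI_k$, conditioned on $Y_1\ge\dots\ge Y_N$. For the independent variables, let $P_{i,k}=\Prob(Y_i\ge\dots\ge Y_k)$. Let $G_k$ be the distribution function of $Y_k$ given $Y_k\ge\dots\ge Y_N$.

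\begin{lemma}\label{L2}
Let $W_k$ be any $C^2$ functions satisfying \eqref{hyp}.

{\rm(a)} $G_k(\gamma_k)\ge c$, and $c\le P_{i,i'}/(P_{i,k}P_{k+1,i'})\le1$ for $i\le k<i'$. Under $\Pi$, any $n$ consecutive coordinates have a joint density at most $C^n\prod\pi_k$.

{\rm(b)} For all $y$ and $n$, $\Pi\big(|\#\{k:Y_k>y\}-\#\{k:\gamma_k>y\}|\ge n\big)\le C\ee^{-cn^3}$.

{\rm(c)} Suppose that $W_k''(\gamma_k+u)\to\kappa$ and $\gamma_k-\gamma_{k+1}\to4\al/\kappa$ for all fixed $k$ and $u$. Then $G_1(\gamma_1+z/\sqrt\kappa)\to F_{\al_*}(z)$.
\end{lemma}

The comparison with $\Pi$ rests on the following estimate, whose constant does not depend on $N$. It is proved by driving two Langevin dynamics with the same noise. This device is familiar from gradient interface models \cite{FS}, and maximum-norm versions of it are used in sampling theory \cite{Chen}.

\begin{lemma}\label{L3}
Suppose that $W_k''\ge c_0>0$ on the compact intervals $\cI_k$, and let $R\in C^1(\mathbb R^N)$. There is a coupling of $y$, with law $\propto\ee^{-R}\Pi$, and $Y$, with law $\Pi$, such that $\Delta=\max_k|y_k-Y_k|$ satisfies
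\[
[\Delta]_r\le c_0^{-1}\big[\max_k|\partial_kR(y)|\big]_r\qquad\text{for all } r\ge1\;.
\]
\end{lemma}

We apply Lemma~\ref{L3} twice. The first application gives a rigidity bound. For $x\in S_j$, the number of points $\gamma_k/N\le x$ equals $\lfloor Nm(x)+\frac12\rfloor$, truncated to the interval $[Nm_{j-1}+\theta_{j-1},Nm_j+\theta_j]$. Here $m_0=\theta_0=\theta_M=0$. So the excess charge of the configuration $\gamma/N$ is at most $1+|\theta|$ in absolute value on $S$. The same holds off $S$, because it is monotone on each component of $S^c$.

Let $D^\circ$ be the excess charge of $Y/N$. Lemma~\ref{L2}(b) gives $[D^\circ(x)]_r\le C(r^{1/3}+|\theta|)$ for every $x$. By Minkowski's integral inequality the same bound holds for $[\,\|D^\circ\|_q]_r$, first for $r\ge q$ and hence for all $r\ge1$. In the coupling we have
\[
D^\circ(x-\Delta/N)-C\Delta\le D(x)\le D^\circ(x+\Delta/N)+C\Delta\;,
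\]
so that $\|D\|_q\le2\|D^\circ\|_q+C\Delta$. Lemma~\ref{L3}, \eqref{force} and \eqref{Keta} now yield
\[
[\Delta]_r\le C\eta\big([\Delta]_r+r^{1/3}+|\theta|\big)+C_\eta\big[\,\|D\|_2\big]_r\;.
\]
Since $\Delta$ is bounded, the term $C\eta[\Delta]_r$ can be absorbed on the left when $\eta$ is small. We use $|\theta|\le C\|D\|_2$ and rename $\eta$. In every sector of $\cG$, for all $\eta>0$ and $r\ge1$, we obtain
\begin{equation}\label{rig}
[\Delta]_r\le\eta\,r^{1/3}+C_\eta\big[\,\|D\|_2\big]_r\;,\qquad \big[\,\|D\|_q\big]_r\le Cr^{1/3}+C\big[\,\|D\|_2\big]_r\;.
\end{equation}

Next we identify the force \eqref{force}. Consider a sequence of sectors with $N\to\infty$ and $\theta\to\vartheta\in\mathbb R^{M-1}$. By \eqref{D2} and \eqref{rig}, every fixed moment of $\|D\|_q$ stays bounded. We claim that
\begin{equation}\label{claim}
\big[\,\|KD-Kf_\vartheta\|_\infty\big]_2\to0\;.
\end{equation}

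The proof uses a loop equation, as for the log-gas \cite{Joh}. Let $\omega$ be smooth, with compact support in the interior of $S$. Set
\[
\mathcal L=\sum_k\omega(x_k)\,\partial_{x_k}\;,\qquad X_\omega=\int\omega\rho\,(KD-4\al D)\;.
\]
The variable $X_\omega$ is the integral of $D$ against a fixed bounded function, so $|\mathcal LX_\omega|\le CN$. Integration by parts in the unordered variables produces no boundary terms, and gives
\begin{equation}\label{ibp}
\langle X_\omega\,\mathcal LH\rangle_\theta=\Big\langle\mathcal LX_\omega+X_\omega\sum_k\omega'(x_k)\Big\rangle_\theta=O(N)\;.
\end{equation}
Let $\bar D_k$ be the mean of the left and right limits of $D$ at $x_k$. For $x_k\in S$ we have $W_k'(y_k)=-4\al\bar D_k$. Also, $d(D^2/2)=\sum_k\bar D_k\delta_{x_k}-ND\rho\,dx$ as measures. Therefore
\[
N^{-2}\mathcal LH=X_\omega+\frac{2\al}N\int\omega'D^2+\int\omega\,KD\;d(\mu_N-\mu)\;.
\]
In the last integral, split $h''$ into a part of $L^p$ norm at most $\eta$ and a smooth part, and integrate the smooth part by parts. This bounds the integral by $C\eta\|D\|_q+C_\eta\|D\|_2^2/N$. Thus $[N^{-2}\mathcal LH-X_\omega]_2\to0$, and \eqref{ibp} implies $\langle X_\omega^2\rangle_\theta\to0$.

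Lemma~\ref{L1}(c) also gives $\langle\sum_k\zeta(x_k)\rangle_\theta\le C/N$. Hence $\max_k{\rm dist}(x_k,S)\to0$ in probability. At any larger distance from $S$ we have $D=f_\theta$. With \eqref{D2}, it follows that $\int_{S^c}|D-f_\vartheta|\to0$ in probability.

Suppose that $\|KD-Kf_\vartheta\|_\infty$ did not tend to zero in probability. Along a subsequence we could then choose realisations of $D$ with three properties:
\begin{itemize}
\item they are bounded in $L^q$;
\item $\|KD-Kf_\vartheta\|_\infty$ stays away from zero;
\item $\int_{S^c}|D-f_\vartheta|\to0$, and $X_\omega\to0$ for a countable dense family of $\omega$.
\end{itemize}
A weak limit in $L^q$ would have gap values $\vartheta$, belong to $\cH$ and solve \eqref{lin}. It would therefore equal $f_\vartheta$, which contradicts the compactness of $K$. So the convergence holds in probability, and the moment bounds give \eqref{claim}.

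We now move the limiting force into the reference jellium. Choose smooth functions $\psi_N$ with $\|\psi_N-Kf_\vartheta\|_\infty\to0$ and $\|\psi_N'\|_\infty\le\sqrt N$. Add a primitive of $\psi_N(y/N)$ to each $W_k$, and subtract these terms from $R$. The new $W_k$ satisfy \eqref{hyp} and the hypotheses of Lemma~\ref{L2}(c). For fixed $k$, their minimum points are
\[
\gamma_k=Nb-\frac{2\al(2k-1)+Kf_\vartheta(b)}{\kappa}+o(1)\;.
\]
By \eqref{claim}, a second application of Lemma~\ref{L3} gives $\langle\Delta\rangle\to0$. Since $\sqrt\kappa\,(Nw_z-\gamma_1)\to z+s(\vartheta)$, Lemma~\ref{L2}(c) yields
\[
\Prob(x_{\max}\le w_z\,|\,\text{sector }\theta)\to F_{\al_*}\big(z+s(\vartheta)\big)\;.
\]
The convergence is uniform in $z$, because $F_{\al_*}$ is continuous. The sequence of sectors was arbitrary, $\theta$ is tight, and $\Prob(\cG)\to1$. This proves \eqref{central}.

\medskip
{\it Populations of the bands.} To compare sectors, we replace $R$ by $\lambda R$ in \eqref{order}, with $0\le\lambda\le1$. This changes $K$ into $\lambda K$ in \eqref{split} and \eqref{force}, and leaves $U$, $\mu$ and $\zeta$ unchanged. The bound \eqref{coer} holds uniformly in $\lambda$. The proofs of Lemma~\ref{L1}(c) and of \eqref{claim} use only this structure, so they apply for each $\lambda>0$. We mark the corresponding objects by a superscript $\lambda$.

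Differentiating the minimum gives $\partial_\lambda\cE^\lambda(\vartheta)=-\frac12\int f^\lambda_\vartheta Kf^\lambda_\vartheta$. Note also that $\int DKD-\int fKf=\int(D+f)K(D-f)$. If $\theta\to\vartheta$, then \eqref{claim}, \eqref{D2} and dominated convergence give
\begin{equation}\label{thermo}
\frac1N\ln\frac{Z_\theta}{Z^0_\theta}=\frac12\int_0^1\Big\langle\int DKD\Big\rangle_\theta^\lambda\,d\lambda\;\to\;\cE^0(\vartheta)-\cE(\vartheta)\;.
\end{equation}

At $\lambda=0$ we have $\cE^0(\theta)=2\al\sum_j(a_{j+1}-b_j)\theta_j^2$. Up to a factor depending only on $N$, $Z_\theta^0$ equals $P_{1,N}\prod_k\int_{\cI_k}\ee^{-W_k}$. Let $\theta$ be bounded, and raise $\theta_j$ by one. The only change is that $\cI_k$ passes from $NJ_{j+1}$ to $NJ_j$, for the label $k$ with $N-k=Nm_j+\theta_j$.

By Lemma~\ref{L2}(a), $P_{1,N}$ is comparable to $P_{1,k-1}P_{k+1,N}$ in both sectors. Since $W_k'=O(1)$ at $Na_{j+1}$ and at $Nb_j$, the two integrals of $\ee^{-W_k}$ are comparable to its values at these points. As $\zeta'$ integrates to zero over the gap,
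\[
W_k(Nb_j)-W_k(Na_{j+1})=4\al N(a_{j+1}-b_j)(\theta_j+\tfrac12)\;.
\]
This is exactly the increment of $N\cE^0$. Combining this with \eqref{thermo}, we find $\ln Z_\theta=c_N-N\cE(\theta)+o(N)$, uniformly for bounded $\theta$, with $c_N$ independent of $\theta$. The minimisers of $\cE$ on $\Lambda_N$ are bounded and $\theta$ is tight. Hence $\cE(\theta)-\min_{\Lambda_N}\cE\to0$ in probability, and Theorem~\ref{T1} is proved.

\medskip
{\it Left large deviations.} On the event $x_{\max}\le w$ we have $H\ge N^3\Phi_-(w)$. So Lemma~\ref{L1}(b) gives the upper bound on $Q$ in \eqref{LD}.

For the lower bound, let $\mu_w$ attain the minimum defining $\Phi_-(w)$. By the Euler-Lagrange condition, every point of its support minimises $V+g*\mu_w$ over $(-\infty,w]$. Since $I(\mu_w)\le I(\delta_w)$, (A1) shows that $\int Vd\mu_w$ is bounded for bounded $w$, and hence so is this support. Place the particles at the $(i-\frac12)/N$ quantiles of $\mu_w$. Their excess charge relative to $\mu_w$ is at most $1$ in absolute value. Expanding $I$ around $\mu_w$ as in \eqref{split} gives $H\le N^3\Phi_-(w)+CN$. Moving each particle to the left by at most $N^{-2}$ changes $H$ by $O(N)$, and these configurations have volume $N^{-2N}$. With Lemma~\ref{L1}(b), this proves the first estimate in \eqref{LD}.

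Now let $w\uparrow b$, and put $f=(1-m)\mathbf 1_{[w,b]}$. Then
\[
2\al\|f\|_2^2\sim\tfrac23\al\rho(b)^2(b-w)^3=\frac{\kappa^2}{24\al}(b-w)^3\;.
\]
Since $f/\|f\|_2$ tends weakly to zero, $\|Kf\|_2=o(\|f\|_2)$. Moving the mass that $\mu$ gives to $[w,b]$ onto the point $w$ shows that $\Phi_-(w)\le\cB(f)\sim2\al\|f\|_2^2$.

In particular $I(\mu_w)\to I(\mu)$. By Lemma~\ref{L1}(a) and the Euler-Lagrange condition, $\mu_w$ is supported in $J$ for $w$ close to $b$. The distribution function of $\mu_w-\mu$ is then $f+\tilde f$, where $\tilde f\in\cH_\delta$ vanishes on $[w,\infty)$. By \eqref{coer},
\[
\Phi_-(w)\ge\cB(f+\tilde f)\ge\cB(f)+c\|\tilde f\|_2^2-\|\tilde f\|_2\|Kf\|_2\ge\cB(f)-C\|Kf\|_2^2\;.
\]
This proves the cubic law in \eqref{near}.

\medskip
{\it Right large deviations.} We have $\zeta(b)=\zeta'(b)=0$, and $\zeta''=U''$ on $(b,\infty)$. Moreover $\zeta$ is positive there and tends to infinity. This gives the quadratic law in \eqref{near}.

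Returning to unordered labels, we have $\Prob(x_1>w)\le1-Q(w,N)\le N\,\Prob(x_1>w)$. It is therefore enough to estimate the mean of $\Prob(x_1>w\,|\,x_2,\dots,x_N)$. The event $\mathcal C_\ep^c$ contributes at most $\ee^{-c_\ep N^3}$. By \eqref{cond} and Lemma~\ref{L1}(e), the event $\mathcal C_\ep\setminus\cJ$ contributes at most $C_\ep\ee^{-N^2[\Phi_+(w)+c-C\ep]}$. We fix $\ep\le1/4$ with $C\ep<c$.

It remains to treat $\mathcal C_\ep\cap\cJ$. Choose $L$ such that $\zeta(x)\ge2\Phi_+(w)+2$ for $|x|\ge L-1$ and all $w$ under consideration. The integral of $\ee^{-N^2(\zeta+\chi)}$ over $|x|>L$ is then at most $C\ee^{-N^2\Phi_+(w)}$. On $[-L,L]$ we use $N\chi(x)=g'*D(x)-g(x-x_1)$, which gives $N^2|\chi|\le CX$ with $X=N(1+\|D\|_2)$. Lower bounds follow by integrating over an interval of length $1/N$ to the right of a minimum point of $\zeta$. Applying these bounds on $[w,\infty)$ and on $\mathbb R$, we obtain
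\[
\ln\Prob(x_1>w\,|\,x_2,\dots,x_N)=-N^2\Phi_+(w)+O(X)\;.
\]
For any $C$ there is $C'$ such that $CX\le H+C'N$ on $\cJ$. Lemma~\ref{L1}(c) then shows that $\langle\ee^{CX}\mathbf 1_\cJ\rangle\le\ee^{O(N)}$, and that $X=O(N)$ with probability tending to one. This proves the second estimate in \eqref{LD}.

\medskip
{\it Matching the regimes.} Let $t=N|w-b|\to\infty$. For $t\ge N^{3/5}$, \eqref{MD} follows from \eqref{LD}, \eqref{near} and the monotonicity of $\Phi_\pm$. So we assume $t\le N^{3/5}$. We first consider the jellium $\Pi$ defined by \eqref{order}, in any sector of $\cG$. Within a distance $O(t)$ of $Nb$ we have $W_k''=\kappa+o(1)$ and $\gamma_k-\gamma_{k+1}=4\al/\kappa+o(1)$. Also $\gamma_1=Nb+O(1)$.

The density of $Y_1$ under $\Pi$ is proportional to $\pi_1G_2$. By Lemma~\ref{L2}(a) it is comparable to $\pi_1$ on $[\gamma_1,\infty)$. Hence
\begin{equation}\label{jr}
-\ln\Pi(Y_1>Nb+t)\sim\kappa t^2/2\;.
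\end{equation}

For the left tail put $y=Nb-t$, and let $n\sim\kappa t/(4\al)$ be the number of $\gamma_k>y-1$. The event $Y_1\le y$ forces $Y_1,\dots,Y_n\le y$. It holds whenever $Y_1,\dots,Y_n\in[y-1,y]$ and $Y_{n+1}\le\gamma_{n+1}$. Lemma~\ref{L2}(a) therefore gives
\[
\frac c{n!}\prod_{k\le n}\min_{[y-1,y]}\pi_k\le\Pi(Y_1\le y)\le C^n\prod_{k\le n}\int_{-\infty}^y\pi_k\;.
\]
Consequently
\begin{equation}\label{jl}
-\ln\Pi(Y_1\le Nb-t)\sim\frac\kappa2\sum_{k\le n}(\gamma_k-y)^2\sim\frac{\kappa^2t^3}{24\al}\;.
\end{equation}

To transfer these estimates to the gas, we average \eqref{rig} over the sectors of $\cG$ and use \eqref{D2}. For $r=Lt^3$, with any fixed $L$, this gives $[\Delta]_r\le\eta L^{1/3}t+o(t)$. Given $\ep>0$, we take $\eta$ small and apply Markov's inequality to get
\[
\Prob(\Delta>\ep t\,|\,\cG)\le\ee^{-Lt^3}\;.
\]
Also $\Prob(\cG^c)\le\ee^{-cN^2}\le\ee^{-Lt^3}$. For large $L$, both errors are negligible compared with the probabilities in \eqref{jr} and \eqref{jl}, taken at $(1\pm\ep)t$. Letting $\ep\to0$ and using \eqref{near} proves \eqref{MD}. This completes the proof of Theorem~\ref{T2}.

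\medskip
{\it Conclusion.} For gases with a Coulomb cusp and a regular, stable equilibrium density on one band, the rightmost particle follows the jellium law. The trap and the rest of the interaction enter only through $b$ and $\rho(b)$. With several bands, the transfer of one particle across a gap can displace the edge by an amount of order $1/N$. This is also the size of the thermal fluctuations, so it changes the limit law. Oscillations due to discrete band populations are known for the log-gas \cite{BDE}, but a displacement of order $1/N$ is invisible on the TW scale $N^{-2/3}$.

We have not computed the weights in \eqref{central} when several points of $\Lambda_N$ nearly minimise $\cE$ and no symmetry relates them. Our results also do not cover densities that vanish somewhere on their support, or the unregularised Riesz interactions with $k\ne-1$.

\newpage
\begin{center}{\Large\bf Supplementary material}\end{center}

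\section{A priori bounds: proof of Lemma \ref{L1}}

(a) By (A1), for every $\ep>0$,
\begin{equation}\label{growth}
|g(x-y)|\le\ep\,[V(x)+V(y)]+C_\ep\;.
\end{equation}
Hence $I(\nu)\ge\frac12\int Vd\nu-C$ and $V\le C(1+\zeta)$. On a set of measures with $\int Vd\nu\le C$, the function $|x|^\sigma$ is uniformly integrable. Such a set is weakly compact, and $I$ is lower semicontinuous on it. In particular, the minimisers used in this Letter exist. By uniqueness, $I(\nu_n)\to I(\mu)$ implies that $\nu_n\to\mu$ weakly, so $g*\nu_n\to g*\mu$ locally uniformly. For large $|x|$ we use $|g*\nu_n(x)|\le C(1+|x|^\sigma)=o(V(x))$.

(b) and (c). Let $n_j$ be the population of $J_j$ in the sector $\theta$. Cut $S_j$ into $n_j$ intervals of equal $\mu$-mass, and put one particle in each. These intervals have length at least $c/N$, so such configurations fill a volume at least $N!(c/N)^N\ge\ee^{-CN}$. They satisfy $\zeta(x_i)=0$ and $|D|\le1+|\theta|$. By \eqref{split},
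\[
Z_\theta\ge\ee^{-CN(1+|\theta|^2)}\;.
\]
The event $\cJ$ has volume $|J|^N$, and $\cG$ contains a sector with $|\theta|\le1$. This gives (c) and the lower bound on $\int\ee^{-H}$.

Next, $H\ge0$ and $H/N^2\ge\frac12\sum_iV(x_i)-CN$. So $\int\ee^{-H}\le\int\ee^{-H/N^2}\le\ee^{CN}$. Writing $\ee^{-H}=\ee^{-(1-N^{-2})H}\ee^{-H/N^2}$ proves the rest of (b).

(d) We have $\chi=g*(\mu_N-\mu)-N^{-1}g(\cdot-x_1)$. Suppose that $H\le uN^3$, with $u=u(\ep)$ small. By (a), the first term is at most $\ep(1+\zeta)/2$ in absolute value. The same holds for the second term when $N$ is large, by \eqref{growth} and $V(x_1)\le CN$. So (b) bounds the probability of $\mathcal C_\ep^c$.

On $\mathcal C_\ep$, the integral of $\ee^{-N^2(\zeta+\chi)}$ over $\mathbb R$ is at least $|S|\ee^{-\ep N^2}$. Its integral over $B$ is at most $\ee^{-N^2[(1-2\ep)\inf_B\zeta-\ep]}\int\ee^{-\ep\zeta}$. This proves \eqref{cond}.

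(e) Take $B=J^c$ and $\ep$ small in (d). Since $\inf_B\zeta>0$, a union bound gives $\Prob(\cJ^c)\le\ee^{-cN^2}$. On $\cJ\setminus\cG$ we have $H\ge cN|\theta|^2\ge cN^2$, and (c) applies. \qed

\section{The reference jellium: proof of Lemma \ref{L2}}

Transfer operators for the jellium go back to Refs.~\cite{Baxter,Kunz}, and edge limits of conditioned variables were obtained in Ref.~\cite{CGJ}. We include a proof because we need uniform bounds for potentials that depend on $N$.

(a) Fix a last label $i'\le N$, and define the $G_k$ with $i'$ in place of $N$. With $G_{i'+1}=1$, they obey
\begin{equation}\label{rec}
G_k(y)=\int_{-\infty}^y\pi_kG_{k+1}\Big/\int_{\mathbb R}\pi_kG_{k+1}\;.
\end{equation}
We show by downward induction that $G_k(\gamma_k+t_0)\ge\frac12$, for a large constant $t_0>d$. The induction hypothesis gives $G_{k+1}(y)\ge\frac12$ for $y\ge\gamma_k+t_0-d$. For these $y$, convexity gives $\pi_k(y+d)\le\ee^{-cd(t_0-d)}\pi_k(y)$. Hence $1-G_k(\gamma_k+t_0)\le2\ee^{-cd(t_0-d)}\le\frac12$.

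For $0\le u\le t_0$, restrict the numerator of \eqref{rec} to $[\gamma_k+u-d/2,\gamma_k+u]$. This gives
\[
G_k(\gamma_k+u)\ge c\,G_{k+1}(\gamma_{k+1}+u+d/2)\;.
\]
At most $\lceil2t_0/d\rceil$ iterations yield $G_k(\gamma_k)\ge c$. By reflection, the lowest particle of any ordered block lies above its own $\gamma$ with probability at least $c$.

Consider two independent ordered blocks, with labels $i,\dots,k$ and $k+1,\dots,i'$. They are correctly ordered with respect to each other when $Y_k\ge\gamma_k$ and $Y_{k+1}\le\gamma_{k+1}$. This proves the lower bound on $P_{i,i'}$. The upper bound follows from independence. Finally, the density of $(Y_k,\dots,Y_{k+n-1})$ under $\Pi$ is at most $\prod\pi_i$ multiplied by $P_{1,k-1}P_{k+n,N}/P_{1,N}\le C^n$, where empty blocks count as $1$.

(b) Let $k=\#\{i:\gamma_i>y\}$. If at least $k+n$ particles lie above $y$, then $Y_{k+i}-\gamma_{k+i}\ge(i-1)d$ for $1\le i\le n$. By (a), this has probability at most $C^n\exp[-c\sum_{i\le n}(i-1)^2]\le C'\ee^{-c'n^3}$. The opposite deviation is symmetric.

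(c) Fix $a>0$. On $L^2(\ee^{-u^2/2}du)$ consider the Hilbert-Schmidt operator
\[
Tf(z)=\int_{-\infty}^{z+4a}f(u)\,\ee^{-u^2/2}du\;.
\]
Its kernel is non-negative, and it is irreducible because it is positive for $|z-u|<4a$. We use Jentzsch's theorem \cite[Thm.~V.6.6]{Schaefer}: a compact operator on $L^2$ with a non-negative irreducible kernel has a positive spectral radius, which is an eigenvalue with an a.e.\ positive eigenfunction. Call the spectral radius $1/A$. Let $\varphi$ and $\varphi^*$ be such eigenfunctions of $T$ and of its adjoint, with $(\varphi^*,\varphi)=1$.

Let $f$ be an eigenfunction whose eigenvalue has modulus $1/A$. Then $|f|\le AT|f|$, and pairing with $\varphi^*$ forces equality. So $f$ has a constant phase on each half-line $(-\infty,z+4a]$, and hence on $\mathbb R$. It follows that the eigenvalue is $1/A$ and that its eigenspace is spanned by $\varphi$. There is no Jordan block, because $(\varphi^*,\varphi)\ne0$. Therefore
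\begin{equation}\label{PF}
(AT)^n\to(\varphi^*,\cdot\,)\,\varphi\qquad\text{in operator norm}\;.
\end{equation}
A distribution function $F$ solves \eqref{Fa} exactly when $F(\cdot+4a)$ is an eigenfunction of $T$. A non-negative eigenfunction has eigenvalue $1/A$, by pairing with $\varphi^*$. Thus $F_a(z)=\varphi(z-4a)/\varphi(\infty)$ exists and is unique.

Now take $a=\al_*$. By Helly's theorem, every subsequence has a further subsequence along which, for all $k$, $G_k(\gamma_k+z/\sqrt\kappa)$ converges to a non-decreasing function $\hat G_k(z)\in[0,1]$. By (a), $\hat G_k(0)\ge c$. Dominated convergence in \eqref{rec} shows that each $\hat G_k$ is a continuous distribution function. It also shows that $v_k=\hat G_k(\cdot+4a)$ is a positive multiple of $Tv_{k+1}$.

So $v_1$ is a multiple of $(AT)^nv_{n+1}$ for every $n$. The $v_n$ are bounded in norm, and $(\varphi^*,v_n)\ge c$. By \eqref{PF}, $v_1$ is proportional to $\varphi$, that is, $\hat G_1=F_{\al_*}$. \qed

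\section{Coupling in the maximum norm: proof of Lemma \ref{L3}}

Suppose first that $R$ is smooth and compactly supported. Extend each $W_k$ to $\mathbb R$, with $W_k''$ bounded and at least $c_0$. We replace the constraints by a penalty of strength $L$:
\[
\Psi(y)=\sum_kW_k(y_k)+L\sum_k{\rm dist}(y_k,\cI_k)^2+L\sum_{k<N}(y_{k+1}-y_k)_+^2\;.
\]
Using a single Brownian motion $B$, we solve
\[
dy=-\nabla(\Psi+R)(y)\,d\tau+\sqrt2\,dB\;,\qquad dY=-\nabla\Psi(Y)\,d\tau+\sqrt2\,dB\;.
\]
The drifts are globally Lipschitz. We start the processes from their invariant laws, which are proportional to $\ee^{-\Psi-R}$ and $\ee^{-\Psi}$.

The difference $y-Y$ is $C^1$ in time. Suppose that $y_k-Y_k=\Delta$ at some instant. Then $y_k-y_{k\pm1}\ge Y_k-Y_{k\pm1}$ whenever these labels exist. So every penalty term contributes non-negatively to $\partial_k\Psi(y)-\partial_k\Psi(Y)$, and this difference is at least $c_0\Delta$. The case $y_k-Y_k=-\Delta$ is symmetric. The right derivative of $\Delta$ is therefore at most $-c_0\Delta+\max_k|\partial_kR(y)|$. Gronwall's and Minkowski's inequalities, together with stationarity, give
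\[
[\Delta(\tau)]_r\le\ee^{-c_0\tau}[\Delta(0)]_r+c_0^{-1}\big[\max_k|\partial_kR(y)|\big]_r\;.
\]

We take a subsequential weak limit of the joint laws as $\tau\to\infty$, and then another as $L\to\infty$. The marginals converge in total variation to the required laws, and $[\Delta]_r$ is lower semicontinuous. So the inequality of the lemma holds in the limit, for all $r$. For general $R$, we approximate it in $C^1$ on the compact set $\prod_k\cI_k$ and take one more weak limit. \qed

\section{Examples: proof of the Corollary}

Suppose that $g$ is convex and non-increasing on $(0,\infty)$. Then $h''\ge0$ and $\int_{\mathbb R}h''\le4\al$, and
\[
\cB(f)=\Big(2\al-\frac12\int_{\mathbb R}h''\Big)\int f^2+\frac14\iint_{\mathbb R^2}h''(x-y)\,[f(x)-f(y)]^2\,dx\,dy\;.
\]
This is positive for every non-zero $f\in L^2(\mathbb R)$, since such a function cannot be periodic. This gives (A3).

Any minimiser $\mu$ satisfies the Euler-Lagrange condition $\zeta=0$ on its support, which is therefore compact. For compactly supported $\nu$ we have $I(\nu)-I(\mu)=\int\zeta\,d\nu+\cB(f)$, where $f$ is the distribution function of $\nu-\mu$. Hence the minimiser is unique, and it is characterised by the Euler-Lagrange condition.

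(i) The function $U$ is $C^1$ and strictly convex. At an atom of $\mu$ the derivative of $\zeta$ would jump downwards, which cannot happen at a minimum. So $\mu$ has no atoms and $\zeta$ is $C^1$. On each component of $S^c$, the function $\zeta\ge0$ is strictly convex and vanishes at the finite endpoints. Hence there is no bounded component, and $\zeta>0$ off the interval $S$.

On $S$ we have $U'=2\al(2m-1)$. Since $U''=V''+h''*\mu\in L^p_{\rm loc}$, the measure $\mu$ has a density $\rho\in L^p$, and $4\al\rho=V''+K\rho$ on $S$. As for \eqref{lin}, iterating Young's inequality shows that $\rho$ is bounded, and then continuous on $S$. Finally, $4\al\rho\ge V''>0$.

(ii) By (i) and symmetry, $S=[-b,b]$. The $C^1$ function $u=g*\mu$ satisfies $u''=u/\ell^2-4\al\rho$. We have $u'=-x$ on $S$ and $u'=-u/\ell$ on $[b,\infty)$, so $u(b)=b\ell$. Hence
\[
4\al\rho(x)=1+\frac b\ell+\frac{b^2-x^2}{2\ell^2}\qquad\text{for }|x|\le b\;.
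\]
Thus $\kappa=1+b/\ell$, and the normalisation of $\rho$ reads $\kappa^3=1+6\al/\ell$.

(iii) By uniqueness $\mu$ is even. Since $0<h''\le\frac12$, we have $0\le h*\mu(x)-h*\mu(0)\le x^2/4$. Moreover $V(1)=0$, $V\ge\frac{25}{81}>\frac14$ for $|x|\le\frac23$, and $V''>0$ for $|x|\ge\frac23$. So $U$ attains its minimum at exactly two points $\pm x_0$, with $x_0>\frac23$, and $U''>0$ for $|x|\ge x_0$.

Let $b>x_0$ solve $U'(b)=2\al$, and consider the probability density $U''/(4\al)$ on $x_0\le|x|\le b$. It satisfies the Euler-Lagrange condition for the pure jellium in the trap $U$. Indeed, the associated $\zeta$ vanishes on the two bands, equals $U-U(x_0)>0$ in the gap, and is positive for $|x|>b$. The measure $\mu$ satisfies the same condition, so the two coincide. Thus (A2) holds, with $M=2$ and $m_1=\frac12$.

By Theorem~\ref{T1}, with probability tending to one, $\theta=0$ for even $N$ and $\theta=\pm\frac12$ for odd $N$. The two signs are equally likely by symmetry. This gives \eqref{parity}, with $s_0=s(\frac12)$. Since $\sup_x\int_Sh''(x-y)\,dy<4\al$, Eq.~\eqref{lin} for $\theta=\frac12$ is solved by a convergent Neumann series with non-negative terms. So $f_{1/2}\ge0$, and it equals $\frac12$ on the gap. As $h''>0$, we get $s_0>0$.

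Finally, \eqref{Fa} gives $F_a'(z)=A(a)\ee^{-z^2/2}[1+O(\ee^{-cz^2})]$ as $z\to+\infty$. The logarithm of the density of $F_a(uz+v)$ is therefore a quadratic polynomial, up to $O(\ee^{-cz^2})$. For the mixture in \eqref{parity}, the logarithm of the density is a quadratic polynomial plus $\ln(1+\ee^{-2s_0z})+O(\ee^{-cz^2})$. The two cannot agree. \qed

\end{document}
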